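\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}

\title[The inverse problem with indefinite integrals]{The inverse problem
for Lagrangians depending on indefinite integrals on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many indefinite integrals a Lagrangian must be allowed
to contain for every complete system of $n\ge 2$ second order dynamic
equations to be variational. On an infinite horizon, and on any time scale,
the number is $n-1$ if the solutions are to be extremals of a nondegenerate
problem, and $n$ if they are to be exactly the weak maximizers. For short
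real intervals, and for weak forces on bounded time scale intervals, it is
$\lfloor n/2\rfloor$, and then solutions, extremals and minimizers coincide.
In particular, every Newtonian system with three degrees of freedom obeys,
for short times, a least action principle with a single indefinite integral.
\end{abstract}

\maketitle

% --------------------------------

\section{Introduction}

The inverse problem of the calculus of variations asks whether a system
\begin{equation}
\label{eq:sys}
x^{\nabla}(t)=v(t),\qquad
v^{\nabla}(t)=F\left(t,x^{\rho}(t),v(t)\right),\qquad x(t)\in\R^{n},
\end{equation}
follows from a variational principle. For ordinary Lagrangians in continuous
time, the local answer is yes when $n=1$ \cite{Darboux} and, in general, no
when $n\ge2$ \cite{AT,Douglas}. See \cite{DoPrince,PMM} for recent work.
A Helmholtz condition is known for difference equations \cite{BC}. On general
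time scales one has a necessary condition \cite{DT14} and a construction of
Lagrangians with one prescribed minimizer \cite{DMT}; see the survey
\cite{DTsurvey}.

Dryl and Torres \cite{DT13} start from the expectation that dynamic equations
on time scales should nevertheless arise from optimization. They obtain
Euler--Lagrange equations, with $b=\infty$, for the wider class of functionals
\begin{equation}
\label{eq:J}
\J_{b}(x)=\int_{a}^{b}L\left(t,x^{\rho}(t),x^{\nabla}(t),z(t)\right)\nabla t,
\qquad
z(t)=\int_{a}^{t}g\left(\tau,x^{\rho}(\tau),x^{\nabla}(\tau)\right)\nabla\tau .
\end{equation}
This class goes back to Euler (see \cite{MT}). Here we decide how far the
expectation is justified. We let $z$ have $k$ components, the case of
\cite{DT13} being $k=1$, and find the least $k$ that serves for all
systems \eqref{eq:sys}. For $n\ge2$ it equals
\begin{itemize}
\item $n-1$, if all solutions on $[a,\infty[$ are to be extremals of a
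nondegenerate problem;
\item $n$, if the solutions on $[a,\infty[$ are to be exactly the weak
maximizers;
\item $\lfloor n/2\rfloor$, on short real intervals or for weak forces.
\end{itemize}
The first two numbers are the same on every time scale that is unbounded
above. In the third case the Euler--Lagrange equations are equivalent to
\eqref{eq:sys} on any prescribed bounded set of paths, and the solutions are
strict minimizers. Thus one indefinite integral removes all local
obstructions for $n=2$ and $n=3$, but not for $n=4$. On an infinite horizon
it suffices for $n=2$, but not for $n=3$.

Several other ways around the Helmholtz conditions are known. One can double
the number of unknown functions \cite{ABL,Bateman}, vary the velocities
independently of the positions \cite{GK,HU}, or use functionals of least
squares type with integral operators \cite{Tonti}. To our knowledge, none of
the three numbers above had been determined, even for $\T=\R$. We borrow three
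ideas: the description of the Helmholtz conditions by an invariant $2$-form
\cite{CPT,Henneaux}, the transport of a $1$-form along the flow \cite{GK,HU},
and the use of Clebsch potentials to save variables \cite{SW}.

Section~\ref{sec:prelim} fixes the notation and gives two auxiliary results.
In Section~\ref{sec:mr} we reduce the inverse problem to an identity between
$1$-forms (Lemma~\ref{lem:crit}). We then treat the infinite horizon
(Theorems~\ref{thm:ext} and \ref{thm:max}), and finally short intervals and
weak forces (Theorems~\ref{thm:short} and \ref{thm:sharp}).

% --------------------------------

\section{Preliminaries}
\label{sec:prelim}

We use the nabla calculus as presented in \cite[Section~8.4]{BP}. Throughout,
$\T$ is a time scale with $a=\min\T$, and intervals of time are intersected
with $\T$. We write $\rho$ for the backward jump, $\nu(t)=t-\rho(t)$ and
$f^{\rho}=f\circ\rho$. The product rule reads
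\begin{equation}
\label{eq:prod}
(fh)^{\nabla}=f^{\nabla}h+f^{\rho}h^{\nabla}=f^{\nabla}h^{\rho}+fh^{\nabla}.
\end{equation}
A path is \emph{admissible} if it is continuous and consists, on each bounded
interval, of finitely many $C^{1}_{ld}$ pieces. In contrast with \cite{DT13},
corners are therefore allowed at dense points.

\begin{definition}[cf.\ \cite{Brock,DT13}]
Let $\sup\T=\infty$. An admissible path $x_{\star}$ is a \emph{weak maximizer}
if $\liminf_{T\to\infty}\left(\J_{T}(x)-\J_{T}(x_{\star})\right)\le0$ for every
admissible $x$ with $x(a)=x_{\star}(a)$.
\end{definition}

For an open set $D\subset\R^{m}$, convergence in $C^{\infty}(D)$ means uniform
convergence of each derivative on compact sets.

\begin{definition}
A function $f(t,\xi)$ is of class $\C$ if $t\mapsto f(t,\cdot)$ is
ld-continuous with values in $C^{\infty}(D)$. It is of class $\C^{1}$ if
$f(t,\xi)=f(a,\xi)+\int_{a}^{t}f^{\nabla}(\tau,\xi)\nabla\tau$ with
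$f(a,\cdot)$ smooth and $f^{\nabla}\in\C$.
\end{definition}

The next lemma is a variant of P\"otzsche's chain rule \cite{Potzsche}.

\begin{lemma}
\label{lem:class}
The classes $\C$ and $\C^{1}$ are preserved by the following operations,
performed at fixed $t$: algebraic operations, differentiation and integration
in $\xi$, composition, inversion of diffeomorphisms, and passage from a vector
field to its flow.
\end{lemma}

\begin{proof}
The operations are continuous in $C^{\infty}$, which settles the case of $\C$.
Write $f_{t}=f(t,\cdot)$. We claim that $f\in\C^{1}$ if and only if, at every
non-isolated point $t_{0}$, the quotient $(f_{t}-f_{s})/(t-s)$ converges in
$C^{\infty}$ as $s,t\to t_{0}$ with $s<t$. If $f\in\C^{1}$, the quotient is the
mean of $f^{\nabla}$ over $]s,t]$, so it converges. Conversely, if the limits
exist, then $f^{\nabla}$ exists, tends to the limit at $t_{0}$ as
$t\to t_{0}$ with $t\ne t_{0}$, and equals that limit if $t_{0}$ is left-dense.
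Hence $f^{\nabla}\in\C$.

This property of the quotients is clearly preserved by algebraic operations,
differentiation and integration. For compositions it follows from the identity
\[
f_{t}\circ h_{t}-f_{s}\circ h_{s}=(f_{t}-f_{s})\circ h_{t}
+\left[\int_{0}^{1}Df_{s}\bigl(h_{s}+\lambda(h_{t}-h_{s})\bigr)d\lambda\right]
(h_{t}-h_{s}),
\]
valid on compact sets for $s,t$ near $t_{0}$. If $h_{t}=f_{t}^{-1}$, the left
side vanishes and the bracket is invertible, so we can solve for $h_{t}-h_{s}$.
If $h_{t}$ is the flow of $f_{t}$, the identity shows that
$(h_{t}-h_{s})/(t-s)$ solves a linear differential equation with zero initial
value and convergent coefficients.
\end{proof}

We also need Darboux's normal form with parameters, which we obtain by Moser's
method \cite{Moser}. For $k=\lfloor n/2\rfloor$ and $v\in\R^{n}$, put
$\hat v=(v_{1},\dots,v_{k})$ and $\check v=(v_{k+1},\dots,v_{2k})$.

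\begin{lemma}
\label{lem:darboux}
Let $\lambda=\sum_{j}\lambda_{j}(t,\mu,\varepsilon,v)\,dv_{j}$ be $1$-forms on
$\R^{n}$ with coefficients of class $\C^{1}$, where $t$ ranges over a compact
time scale. Suppose that for $\varepsilon=0$ they equal
$\lambda^{0}=\check v\cdot d\hat v+v\cdot dv$. Then, for $\mu$ near a given
compact set, $v$ in a given ball about $0$, and $|\varepsilon|$ small, there are
functions $q,r$ with values in $\R^{k}$ and a scalar function $s$, all of class
$\C^{1}$, such that
\[
\lambda=r\cdot dq+ds,\qquad
(q,r,s)|_{\varepsilon=0}=\left(\hat v,\check v,\tfrac12|v|^{2}\right).
\]
Here $d$ acts on $v$ only.
\end{lemma}

\begin{proof}
Let $n=2k$. On any fixed ball, and for small $\varepsilon$, the forms
$\omega_{h}=d\lambda^{0}+h\,d(\lambda-\lambda^{0})$, $0\le h\le1$, are
symplectic. Define $Y_{h}$ by $\iota_{Y_{h}}\omega_{h}=\lambda^{0}-\lambda$.
Since $Y_{h}=O(\varepsilon)$, its flow $\phi_{h}$ and the inverse flow exist on
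the required ball. We have $\frac{d}{dh}\phi_{h}^{*}\omega_{h}=0$. Thus
$(q,r)=\phi_{1}^{-1}$ satisfies $d\lambda=\sum_{i}dr_{i}\wedge dq_{i}$.

Let $n=2k+1$. The kernel of $d\lambda$ is spanned by a unique vector field
$Y=\partial/\partial v_{n}+O(\varepsilon)$ with $dv_{n}(Y)=1$. Let $\pi$ be the
projection onto $\{v_{n}=0\}$ along its flow. The form $d\lambda$ is closed and
annihilates $Y$, so it is the pull-back by $\pi$ of its restriction to this
hyperplane. Apply the even case there and compose $q,r$ with $\pi$.

In both cases, let $s(v)$ be the integral of the closed form
$\lambda-r\cdot dq$ along the segment from $0$ to $v$.
Lemma~\ref{lem:class} gives the regularity.
\end{proof}

% --------------------------------

\section{Main Results}
\label{sec:mr}

Let $b=\sup\T\le\infty$. If $b=\infty$, a value at $b$ means a limit. The
functions $F(t,y,v)\in\R^{n}$, $L(t,y,v,z)\in\R$ and $g(t,y,v)\in\R^{k}$ are of
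class $\C$.

We call system \eqref{eq:sys} \emph{complete} if it has exactly one solution
$(X,V)(\cdot,c)$ on $\T$ for each initial value
$(x,v)(a)=c=(\alpha,\beta)\in\R^{2n}$, if $(X,V)\in\C^{1}$, and if each
$\Phi_{t}=(X,V)(t,\cdot)$ is a diffeomorphism of $\R^{2n}$. On a real interval
this says that solutions do not blow up in either direction of time. On the
integers it says that the maps $v\mapsto v-F(t,y,v)$, $t>a$, are
diffeomorphisms. Since $X^{\rho}=X-\nu V$, the functions $(X^{\rho},V)$ are also
global coordinates on $\R^{2n}$ for each $t$.

\begin{definition}
A path $x\in C^{1}_{ld}$ is an \emph{extremal} of \eqref{eq:J} if the integral
$\psi(t)=\int_{t}^{b}L_{z}\nabla\tau$ converges and there is $p\in C^{1}_{ld}$
such that
\begin{equation}
\label{eq:EL}
p=L_{v}+\psi^{\rho}\cdot g_{v},\qquad
p^{\nabla}=L_{y}+\psi^{\rho}\cdot g_{y}\qquad(t>a).
\end{equation}
All partial derivatives are evaluated along $x$.
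\end{definition}

For $k=1$, eliminating $p$ gives the Euler--Lagrange equations of \cite{DT13}
in the case of a convergent integral. When $X(\cdot,c)$ is an extremal, we
denote its functions $z,\psi,p$ by $Z(\cdot,c)$, $\Psi(\cdot,c)$, $P(\cdot,c)$.

\begin{definition}
\label{def:vp}
Let \eqref{eq:sys} be complete and let $\mathcal{O}\subset\R^{2n}$ be open and
nonempty. The pair $(L,g)$ is a \emph{variational principle with $k$ integrals}
for \eqref{eq:sys} on $\mathcal{O}$ if
\begin{enumerate}
\item $X(\cdot,c)$ is an extremal for every $c\in\mathcal{O}$, and
$\Psi(a,\cdot)$ is smooth;
\item for every $t>a$, the map $c\mapsto(X,Z,P,\Psi)(t,c)$ is an immersion on
$\mathcal{O}$.
\end{enumerate}
\end{definition}

Condition (2) is a nondegeneracy condition; without it $L=0$ would qualify. In
continuous time with $k=0$, it is the classical requirement
$\det L_{vv}\ne0$. In continuous time with any $k$, it follows from
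$\det(L_{vv}+\psi\cdot g_{vv})\ne0$. Our lower bounds therefore apply to all
regular Lagrangians.

From now on, $d$ is the differential in $c$ at fixed $t$, the nabla derivative
is taken at fixed $c$, and $dP\wedge dX=\sum_{i}dP_{i}\wedge dX_{i}$.

\begin{lemma}
\label{lem:crit}
Let system \eqref{eq:sys} be complete.
\begin{enumerate}
\item For any variational principle on $\mathcal{O}$, the $2$-form
\begin{equation}
\label{eq:Omega}
\Omega=dP\wedge dX-d\Psi\wedge dZ
\end{equation}
does not depend on $t$, and equals $dP(a,\cdot)\wedge d\alpha$.
\item Conversely, let $Z,\Psi,P,S\in\C^{1}$ take values in
$\R^{k},\R^{k},\R^{n},\R$. Suppose that, on $\mathcal{O}$, we have
$Z(a,\cdot)=0$ and $\Psi(b,\cdot)=0$, the form
\begin{equation}
\label{eq:theta}
\theta=P\cdot dX-\Psi\cdot dZ-dS
\end{equation}
does not depend on $t$, and $d\theta$ is nondegenerate. Then
\begin{equation}
\label{eq:Lg}
g(t,X^{\rho},V)=Z^{\nabla},\qquad
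L(t,X^{\rho},V,z)=S^{\nabla}-\Psi^{\nabla}\cdot(z-Z)
\end{equation}
is a variational principle on $\mathcal{O}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $S(t,c)=\J_{t}(X(\cdot,c))$. The functions $Z,\Psi,P,S$ are smooth in
$c$. By \eqref{eq:EL}, the relation $L_{z}=-\Psi^{\nabla}$, and
\eqref{eq:prod},
\begin{equation}
\label{eq:var}
\begin{split}
dS^{\nabla}&=L_{y}\cdot dX^{\rho}+L_{v}\cdot dV+L_{z}\cdot dZ\\
&=P^{\nabla}\cdot dX^{\rho}+P\cdot dV
-\Psi^{\rho}\cdot dZ^{\nabla}-\Psi^{\nabla}\cdot dZ
=(P\cdot dX-\Psi\cdot dZ)^{\nabla}.
\end{split}
\end{equation}
So the form \eqref{eq:theta} keeps its initial value
$P(a,\cdot)\cdot d\alpha$. Apply $d$.

(2) By Lemma~\ref{lem:class}, formulas \eqref{eq:Lg} define $L,g\in\C$; their
values at an isolated point $t=a$ are irrelevant. Along $X(\cdot,c)$,
$c\in\mathcal{O}$, the two boundary conditions give $z=Z$ and $\psi=\Psi$.
Differentiate \eqref{eq:Lg} in $c$ with $z$ fixed, and then set $z=Z$:
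\begin{align*}
(L_{y}+\Psi^{\rho}\cdot g_{y})\cdot dX^{\rho}
+(L_{v}+\Psi^{\rho}\cdot g_{v})\cdot dV
&=dS^{\nabla}+\Psi^{\nabla}\cdot dZ+\Psi^{\rho}\cdot dZ^{\nabla}\\
&=(P\cdot dX)^{\nabla}=P^{\nabla}\cdot dX^{\rho}+P\cdot dV.
\end{align*}
Comparing coefficients gives \eqref{eq:EL} with $p=P$. The nondegenerate form
$d\theta$ is a pull-back under $(X,Z,P,\Psi)(t,\cdot)$, so this map is an
immersion.
\end{proof}

The next lemma supplies all our counterexamples. Let $n\ge2$. An
\emph{elementary shear} of $\R^{2n}$ adds to one of the coordinates
$\alpha_{i},\beta_{i}$ a multiple of $\alpha_{j}$, $\beta_{j}$,
$\alpha_{j}^{2}$ or $\beta_{j}^{2}$, where $j\ne i$. Let $\Gamma$ be the group
generated by these shears, and write $H_{\alpha}$ for the first $n$ components
of $H\in\Gamma$.

\begin{lemma}
\label{lem:real}
Let $n\ge2$ and $b=\infty$.
\begin{enumerate}
\item $\Gamma$ contains $SL_{2n}(\R)$. For every homogeneous quadratic map
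$Q:\R^{2n}\to\R^{n}$, it contains an $H$ with
$H_{\alpha}(c)=\alpha+Q(c)+O(|c|^{3})$.
\item Given $H^{1},\dots,H^{N}\in\Gamma$, there are a complete system
\eqref{eq:sys} and times $a<t_{1}<\dots<t_{N}$ with
$X(t_{j},\cdot)=H^{j}_{\alpha}$. The force $F$ is a polynomial of degree at most
two in $(y,v)$ and vanishes for large $t$. It is linear if all $H^{j}$ are
linear. For every $\varepsilon$, the system with force $\varepsilon F$ is
complete, and its solutions are polynomials in $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A transvection between $\alpha_{i}$ and $\beta_{i}$ is a commutator of two
linear elementary shears passing through $\alpha_{j}$, $j\ne i$. By Gaussian
elimination, there is thus a number $m_{0}=m_{0}(n)$ such that each element of
$SL_{2n}(\R)$ is a product of $m_{0}$ linear elementary shears, some of which
may be the identity.

By conjugation, $\Gamma$ contains every map $c\mapsto c+l(c)^{2}e$, where $l$ is
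a linear form and $l(e)=0$. If $l$ depends on $\beta$, the first $n$ components
of $e$ can be chosen freely. The squares of such $l$ span all quadratic forms.
Quadratic parts add under composition, so we obtain every $Q$.

(2) Put
\[
C=(x-(t-a)v,\;v)=(x^{\rho}-(\rho(t)-a)v,\;v).
\]
Then $C(a)=c$, and \eqref{eq:sys} is equivalent to
$C^{\nabla}=(-(\rho(t)-a)F,\;F)$. Divide $\T$ into consecutive blocks $[s,s']$,
each containing points $s<r_{1}<r_{2}<r_{3}<r_{4}<s'$. Let $\chi$ be continuous,
positive on $]s,s'[$, and zero elsewhere. We have $\rho\le r_{2}$ on
$]r_{1},r_{2}]$ and $\rho\ge r_{3}$ on $]r_{3},r_{4}]$. Hence the Gram matrix of
$1$ and $\rho-a$ for the measure $\chi\nabla t$ is invertible. Among the
functions $f=\chi\cdot(\lambda_{1}+\lambda_{2}(\rho-a))$ we can therefore
prescribe both $\int f\nabla t$ and $\int(\rho-a)f\nabla t$.

On the block, let $F_{i}$ be $f(t)$ times the first or second power of a
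coordinate of $C$ belonging to an index $j\ne i$. Let the other components of
$F$ vanish. That coordinate is constant on the block, so the system is solved
uniquely by one integration, and its flow consists of polynomial
diffeomorphisms. For a suitable $f$, the map $C(s)\mapsto C(s')$ is any given
elementary shear. Replacing $F$ by $\varepsilon F$ multiplies its coefficient by
$\varepsilon$.

Starting at $t_{j-1}$, where $t_{0}=a$, use finitely many blocks to reach
$C=H^{j}(c)$. Let $t_{j}$ be the end of the next $m_{0}$ blocks, and use these
to apply $(\alpha,\beta)\mapsto(\alpha-(t_{j}-a)\beta,\beta)$. Then
$X(t_{j},c)=H^{j}_{\alpha}(c)$. After $t_{N}$, put $F=0$.
\end{proof}

\begin{theorem}
\label{thm:ext}
Let $\T$ be any time scale with $\sup\T=\infty$.
\begin{enumerate}
\item Every complete system \eqref{eq:sys} has a variational principle on
$\R^{2n}$ with $n-1$ integrals.
\item For $n\ge2$, there is a complete system, with $F$ of degree at most two in
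$(y,v)$, that has no variational principle with fewer than $n-1$ integrals on
any neighborhood of $c=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $\theta=\beta\cdot d\alpha$. In the coordinates $(x,v)=\Phi_{t}(c)$,
\[
\theta=A(t,x,v)\cdot dx+B(t,x,v)\cdot dv,
\]
where $A,B\in\C^{1}$ by Lemma~\ref{lem:class}, and $B=0$ at $t=a$. Define
\[
\varphi=\int_{0}^{v_{n}}B_{n}(t,x,v_{1},\dots,v_{n-1},r)\,dr,\qquad
E_{i}=B_{i}-\frac{\partial\varphi}{\partial v_{i}} .
\]
Then $E_{n}=0$, and so
\[
\theta=(A-\varphi_{x})\cdot dx-\sum_{i<n}v_{i}\,dE_{i}
+d\Bigl(\varphi+\sum_{i<n}E_{i}v_{i}\Bigr).
\]
Choose a smooth positive function $\kappa$ on $\R$ such that
$\kappa(t)\max_{|c|\le t-a}|V(t,c)|\to0$ as $t\to\infty$. For $i<n$ set
\[
Z_{i}=E_{i}/\kappa,\qquad\Psi_{i}=\kappa v_{i},\qquad
P=A-\varphi_{x},\qquad S=-\varphi-\sum_{i<n}E_{i}v_{i},
\]
and regard these as functions of $(t,c)$. They are of class $\C^{1}$ and satisfy
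\eqref{eq:theta}. Moreover, $Z(a,c)=0$ and $\Psi(t,c)\to0$ for every $c$. Now
apply Lemma~\ref{lem:crit}(2).

(2) Let $\mathcal{Q}$ be the space of homogeneous quadratic maps
$\R^{2n}\to\R^{n}$. For $u\in\R^{n}$, let $\partial_{u}$ be the derivative in
the direction $(0,u)$. Put $N=n^{2}$. Let $\mathcal{N}$ be the manifold of
tuples $(M,u_{1},w_{1},\dots,u_{N},w_{N})$ in which $M$ is an $n\times n$
matrix, each pair $u_{j},w_{j}\in\R^{n}$ is orthonormal, and each pair
$Mu_{j},Mw_{j}$ is linearly independent. Its dimension is $n^{2}+N(2n-3)$. We
first find $Q_{1},\dots,Q_{N}\in\mathcal{Q}$ such that no point of
$\mathcal{N}$ satisfies
\begin{equation}
\label{eq:bad}
Mw_{j}\cdot\partial_{u_{j}}Q_{j}-Mu_{j}\cdot\partial_{w_{j}}Q_{j}\equiv0,
\qquad j=1,\dots,N.
\end{equation}

Fix a point of $\mathcal{N}$. The left side of \eqref{eq:bad} is a linear form
in $c$, and as $Q_{j}$ varies it runs over all linear forms. Indeed, choose $e$
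with $e\cdot Mw_{j}=1$ and $e\cdot Mu_{j}=0$. For $Q_{j}=qe$, with $q$ a scalar
quadratic form, the left side is $\partial_{u_{j}}q$, which is arbitrary. The
solutions of \eqref{eq:bad} thus form a vector bundle over $\mathcal{N}$ whose
total space has dimension
\[
n^{2}+N(2n-3)+N(\dim\mathcal{Q}-2n)<N\dim\mathcal{Q}.
\]
Its projection to $\mathcal{Q}^{N}$ has measure zero. Choose
$(Q_{1},\dots,Q_{N})$ outside this projection. Lemma~\ref{lem:real} gives a
complete system with
\[
X(t_{j},c)=\alpha+Q_{j}(c)+O(|c|^{3}),\qquad j=1,\dots,N.
\]

Suppose this system has a variational principle near $c=0$ with $k\le n-2$. Let
$M=\partial P(a,0)/\partial\beta$. Fix $j$, and evaluate $X,Z,P,\Psi$ at
$t_{j}$. For $u\in\R^{n}$, let $\tilde u$ be the unique vector field near $0$
with $dX(\tilde u)=0$ and $d\beta(\tilde u)=u$. Then
$d\alpha(\tilde u)=-\partial_{u}Q_{j}(c)+O(|c|^{2})$. The two expressions for
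$\Omega(\tilde u,\tilde w)$ in Lemma~\ref{lem:crit}(1) give
\begin{equation}
\label{eq:two}
Mw\cdot\partial_{u}Q_{j}-Mu\cdot\partial_{w}Q_{j}+O(|c|^{2})
=d\Psi(\tilde w)\cdot dZ(\tilde u)-d\Psi(\tilde u)\cdot dZ(\tilde w).
\end{equation}
The left side vanishes at $c=0$. Hence the linear map
$u\mapsto(dZ(\tilde u),d\Psi(\tilde u))|_{c=0}$ has isotropic image in the
symplectic space $\R^{2k}$. Its rank is at most $k$, so its kernel $K_{j}$ has
dimension at least $n-k\ge2$.

Take an orthonormal pair $u_{j},w_{j}\in K_{j}$. For this pair, all four factors
on the right of \eqref{eq:two} vanish at $c=0$. The right side is then
$O(|c|^{2})$, and \eqref{eq:bad} follows.

Finally, let $0\ne u\in K_{j}$. At $c=0$ we have $dX=d\alpha$, and the two
expressions for $\iota_{\tilde u}\Omega$ give
$Mu\cdot d\alpha=dP(\tilde u)\cdot d\alpha$. By the immersion condition,
$dP(\tilde u)\ne0$. So $M$ is injective on $K_{j}$, and $Mu_{j},Mw_{j}$ are
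independent. We have found a point of $\mathcal{N}$ satisfying \eqref{eq:bad},
a contradiction.
\end{proof}

For $n=1$, part (1) extends Darboux's theorem to all these time scales. The
proof of part (2) does not use $\Psi(\infty,c)=0$, so no other transversality
condition would lower the bound.

In part (1) we do not claim that every extremal is a solution, and we leave
open whether this can always be arranged with $n-1$ integrals. For weak
maximizers, exact equivalence costs precisely one more integral. The existence
part of the next theorem is a least squares construction in the spirit of
\cite{Tonti}; the second part shows that it cannot be improved.

\begin{theorem}
\label{thm:max}
Let $\T$ be any time scale with $\sup\T=\infty$. For every complete system
\eqref{eq:sys}, there is a functional \eqref{eq:J} with $n$ integrals whose weak
maximizers are exactly the solutions. For $n\ge2$, there is a complete linear
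system for which no functional with fewer than $n$ integrals has this property.
\end{theorem}

\begin{proof}
Take
\[
g=v+(\rho(t)-a)F(t,y,v),\qquad L=-|z-(t-a)v|^{2}.
\]
We have $((t-a)v)^{\nabla}=v+(\rho(t)-a)v^{\nabla}$, so $L=0$ along every
solution. Since $L\le0$, and a solution starts from every point, an admissible
path is a weak maximizer if and only if $z=(t-a)x^{\nabla}$ for all $t>a$. In
that case $v=x^{\nabla}$ satisfies $v^{\nabla}=F$ whenever $\rho(t)>a$. If $a$
is right-dense, the equation extends to $a$ by continuity. If $a$ is isolated,
the one remaining equation defines $v(a)$. Thus $x$ is a solution.

For the second assertion, apply Lemma~\ref{lem:real} with $N=1$ and $H^{1}$ the
identity. We get a linear system with $X(t_{1},\alpha,\beta)=\alpha$. Suppose
that all its solutions are weak maximizers of a functional with $k<n$. By
invariance of domain, the continuous map $\R^{n}\to\R^{k}$ that assigns to
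$\beta$ the value $z(t_{1})$ along $X(\cdot,0,\beta)$ is not injective. So two
distinct solutions $x_{1},x_{2}$ starting at $0$ have the same $x(t_{1})$ and the
same $z(t_{1})$. Number them so that $\J_{t_{1}}(x_{1})\ge\J_{t_{1}}(x_{2})$.

Let $x$ follow $x_{1}$ up to $t_{1}$ and $x_{2}$ afterwards. Then
$\J_{T}(x)\ge\J_{T}(x_{2})$ for all $T\ge t_{1}$, so $x$ is a weak maximizer. It
is not a solution, because by uniqueness it would have to equal both $x_{1}$ and
$x_{2}$.
\end{proof}

Both lower bounds come from solutions that refocus. We now show that, close to
free motion, about half as many integrals suffice, and in a stronger sense. Let
$b<\infty$. We consider two situations, each with a small parameter
$\varepsilon>0$.
\begin{enumerate}
\item[(A)] \emph{Short interval.} The force $F$ is smooth in all its variables,
and $\T$ is the real interval $[a,a+\varepsilon]$.
\item[(B)] \emph{Weak force.} The time scale is fixed, and $F$ is replaced by
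$\varepsilon F$. Each of the points $a,b$ is either isolated or an endpoint of a
nondegenerate real interval contained in $\T$. Otherwise $\T$ is arbitrary.
\end{enumerate}
For $R>0$, let
\[
\mathcal{A}_{R}=\left\{x\in C^{1}_{ld}([a,b],\R^{n}):
|x(a)|<R,\ \sup|x^{\nabla}|<R\right\}.
\]
These paths involve only a bounded set of values $(y,v)$. We may therefore
assume that $F$ vanishes for $(y,v)$ outside some larger bounded set. As shown
below, the system is then complete for small $\varepsilon$.

\begin{theorem}
\label{thm:short}
Let $F$ and $R$ be given, and assume \textup{(A)} or \textup{(B)}. For all small
$\varepsilon>0$ there is a variational principle with $\lfloor n/2\rfloor$
integrals, on a set containing the initial values of all solutions in
$\mathcal{A}_{R}$, such that the following are equivalent for
$x\in\mathcal{A}_{R}$:
\begin{enumerate}
\item $x$ is a solution of the system;
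\item $x$ is an extremal;
\item $x$ minimizes $\J_{b}$ among the paths of $\mathcal{A}_{R}$ with the same
endpoints.
\end{enumerate}
The minimum is then strict.
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} Put $\delta=b-a$ and $t=a+\delta\tau$. In this proof,
$\nabla$, $\rho$ and $\nu$ refer to the time scale $I\subset[0,1]$ of the
variable $\tau$, which does not depend on $\varepsilon$. The system becomes
\[
x^{\nabla}=\delta v,\qquad v^{\nabla}=\varepsilon\tilde F(\tau,x^{\rho},v).
\]
Here $\tilde F=F(a+\varepsilon\tau,\cdot,\cdot)$ in case (A), and
$\tilde F=(b-a)F(a+(b-a)\tau,\cdot,\cdot)$ in case (B). We treat the $\delta$ in
the first equation as an independent parameter in a bounded open interval
containing $0$. All estimates are uniform in $\delta$.

For small $|\varepsilon|$, the integral equation for $V$ is a contraction in
$C(I,\R^{n})$ that depends smoothly on $(c,\delta,\varepsilon)$. Hence $(X,V)$
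is of class $\C^{1}$ in these variables. Also, $V-\beta$ and its first
derivatives in $c$ are $O(\varepsilon)$, uniformly in $c$. It follows that the
system is complete. Define the past and future mean velocities
\[
U=\frac{1}{\tau}\int_{0}^{\tau}V\nabla\tau',\qquad
W=\frac{1}{1-\tau}\int_{\tau}^{1}V\nabla\tau',
\]
with $U(0)=V(0)$ and $W(1)=V(1)$. They are of class $\C^{1}$. Indeed, there is
nothing to check at an isolated endpoint. Near a non-isolated one, use
$U=\int_{0}^{1}V(h\tau)\,dh$ or $W=\int_{0}^{1}V(\tau+h(1-\tau))\,dh$. We have
\begin{equation}
\label{eq:ends}
X(0)=X-\delta\tau U,\qquad X(1)=X+\delta(1-\tau)W.
\end{equation}
The map $c\mapsto(X(0),U(1))$ is uniformly $C^{1}$-close to the identity. So,
for $\delta>0$, the endpoints $(X(0),X(1))$ are global coordinates on $\R^{2n}$.

\emph{Step 2: the Lagrangian.} Let $k=\lfloor n/2\rfloor$. Define an invertible
matrix $G$ by $Gy\cdot v=y\cdot v+\check y\cdot\hat v$. For $\delta>0$ take
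\[
\theta=\delta^{-1}GX(1)\cdot dX(0).
\]
Then $d\theta$ is nondegenerate. By \eqref{eq:ends}, modulo linear combinations
of the $dX_{i}$,
\[
\theta\equiv-d(\tau GX\cdot U)-\delta\tau(1-\tau)\,GW\cdot dU .
\]
Write $GW\cdot dU$ in the coordinates $(x,v)=\Phi_{\tau}(c)$ and drop the terms
in $dx$. For $\varepsilon=0$ we have $U=W=v$, and the result is
$Gv\cdot dv=\lambda^{0}$. Lemma~\ref{lem:darboux}, with $\mu=(x,\delta)$, gives
$GW\cdot dU\equiv r\cdot dq+ds$. This holds for all $\tau$, and for $c$ in any
prescribed ball, once $\varepsilon$ is small. Hence \eqref{eq:theta} holds with
\[
Z=\tau q,\qquad\Psi=\delta(1-\tau)r,\qquad
S=\tau GX\cdot U+\delta\tau(1-\tau)s,
\]
where $P$ collects the coefficients of $dX$. Note that $Z=0$ at $\tau=0$ and
$\Psi=0$ at $\tau=1$.

Let $\mathcal{O}$ be a ball so large that every value of $(x^{\rho},v)$ on a
path of $\mathcal{A}_{R+1}$ corresponds to some $c\in\mathcal{O}$. Carry out the
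construction on a larger ball, and multiply $Z,\Psi,P,S$ by a cut-off function
of $c$ equal to $1$ on $\mathcal{O}$. Lemma~\ref{lem:crit}(2) gives a variational
principle on $\mathcal{O}$.

Derivatives in $t$ are $\delta^{-1}$ times derivatives in $\tau$, and
$(\tau U)^{\nabla}=V$. Therefore, for $(y,v)=(X^{\rho},V)$ with
$c\in\mathcal{O}$, formulas \eqref{eq:Lg} read
\[
L=\delta^{-1}Gy\cdot v+\ell+m\cdot z,\qquad g=\delta^{-1}\gamma,
\]
where
\[
\gamma=(\tau q)^{\nabla},\quad m=-((1-\tau)r)^{\nabla},\quad
\ell=\tau GV\cdot U+(\tau(1-\tau)s)^{\nabla}-\tau\,m\cdot q .
\]
As functions of $(\tau,y,v,\delta,\varepsilon)$, these three are of class $\C$,
also at $\delta=0$. For $\varepsilon=0$, the functions $q,r,s$ are constant along
solutions. Since $(\tau(1-\tau))^{\nabla}=1-2\tau+\nu$, we get
\begin{equation}
\label{eq:free}
\gamma=\hat v,\qquad m=\check v,\qquad\ell=\tfrac12(1+\nu)|v|^{2}
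\qquad(\varepsilon=0).
\end{equation}

\emph{Step 3: strict convexity.} Write a path of $\mathcal{A}_{R+1}$ as
$x=\alpha+\delta\xi$, where $\xi(0)=0$ and $\xi^{\nabla}=v$. Then
$\J_{b}(x)=G\alpha\cdot\xi(1)+\delta K_{\varepsilon}(\xi)$, with
\[
K_{\varepsilon}(\xi)=\int_{0}^{1}
\left(G\xi^{\rho}\cdot v+\ell+m\cdot z\right)\nabla\tau,
\qquad z=\int_{0}^{\tau}\gamma\,\nabla\tau'.
\]
By \eqref{eq:free} and \eqref{eq:prod},
\[
K_{0}(\xi)=\frac12\int_{0}^{1}|v|^{2}\nabla\tau
+\frac12|\xi(1)|^{2}+\hat\xi(1)\cdot\check\xi(1).
\]
Let $\eta(0)=\eta(1)=0$, and put
$\|\eta\|^{2}=\int_{0}^{1}|\eta^{\nabla}|^{2}\nabla\tau$. The second derivative
of $K_{\varepsilon}$ in the direction $\eta$ is a sum of single and iterated
integrals of expressions bilinear in $(\eta^{\rho},\eta^{\nabla})$. Apart from
the constant matrix $G$ and powers of $\delta$, their coefficients are products
of derivatives of $\ell,m,\gamma$ of order at most two. These differ from their
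values at $\varepsilon=0$ by $O(\varepsilon)$, uniformly on
$\mathcal{A}_{R+1}$. Since
$\sup|\eta|\le\int_{0}^{1}|\eta^{\nabla}|\nabla\tau\le\|\eta\|$, the second
derivative equals $(1+O(\varepsilon))\|\eta\|^{2}$. Thus, for small
$\varepsilon$, $\J_{b}$ is strictly convex on the convex set of paths in
$\mathcal{A}_{R+1}$ with any given endpoints.

\emph{Step 4: equivalence.} Every extremal is a critical point of $\J_{b}$ for
fixed endpoints. Indeed, the computation \eqref{eq:var} applies to any variation
of an extremal, and the boundary terms vanish because $z(a)=0$ and $\psi(b)=0$.

Let $x\in\mathcal{A}_{R}$, and let $\bar x$ be the unique solution with the same
endpoints, given by Step~1. The mean velocity of $\bar x$ has norm less than $R$,
and its velocity varies by $O(\varepsilon)$. So $\bar x\in\mathcal{A}_{R+1}$, and
$\bar x$ is an extremal by Step~2. By Step~3 it is the only critical point, and
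the strict minimizer, among the paths of $\mathcal{A}_{R+1}$ with these
endpoints. Since $\mathcal{A}_{R}$ is open, each of (1), (2), (3) is equivalent
to $x=\bar x$.
\end{proof}

The number $\lfloor n/2\rfloor$ cannot be lowered, even if one asks only for a
variational principle in the sense of Definition~\ref{def:vp}.

\begin{theorem}
\label{thm:sharp}
Let $n\ge2$.
\begin{enumerate}
\item There is a nonzero polynomial $\Delta$ in $v$ and finitely many partial
derivatives of $F$ with the following property. Suppose that $\T$ is a real
interval, however short, that the system is smooth and complete, and that
$\Delta\ne0$ at some point of a solution with $c\in\mathcal{O}$. Then every
variational principle on $\mathcal{O}$ has at least $\lfloor n/2\rfloor$
integrals.
\item On every time scale unbounded above, there are a point $b_{0}$ and a linear
$F$ such that, for all but finitely many $\varepsilon$, the same lower bound
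holds for the force $\varepsilon F$ on every $[a,b]$ with $b\ge b_{0}$, and on
every $\mathcal{O}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c\in\mathcal{O}$, and put $\varpi(t)=dX_{1}\wedge\dots\wedge dX_{n}$ at
$(t,c)$. We first show that the lower bound holds whenever the forms
$\varpi(t)$, $t>a$, span all $n$-forms on $\R^{2n}$. In that case, a form of
degree at most $n$ whose exterior product with every $\varpi(t)$ vanishes is
zero.

Suppose that $k<\lfloor n/2\rfloor$, that is, $2k+2\le n$. By \eqref{eq:Omega},
\[
\Omega^{k+1}\wedge\varpi(t)=(-d\Psi\wedge dZ)^{k+1}\wedge\varpi(t)=0
\]
for all $t$, so $\Omega^{k+1}=0$ at $c$. Let $r$, $0\le r\le k$, be the largest
integer with $\Omega^{r}\ne0$ at $c$. There is $t>a$ with
$\Omega^{r}\wedge\varpi(t)\ne0$. Since $n+2k<2n$, some vector $u\ne0$ is
annihilated by $dX$, $dZ$ and $d\Psi$ at $(t,c)$. By the immersion condition,
$dP(u)\ne0$. Hence $\iota_{u}\Omega=dP(u)\cdot dX$ is a nonzero linear factor of
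$\varpi(t)$. But
\[
0=\iota_{u}\Omega^{r+1}=(r+1)\,\iota_{u}\Omega\wedge\Omega^{r},
\]
so $\Omega^{r}\wedge\varpi(t)=0$. This is a contradiction.

Now let $N=\binom{2n}{n}$. Apply Lemma~\ref{lem:real} to suitable signed
permutation matrices $H^{1},\dots,H^{N}$ of determinant one. We get a linear
system for which $\varpi(t_{1}),\dots,\varpi(t_{N})$ are, up to sign, all the
coordinate $n$-forms. For the force $\varepsilon F$, the determinant of these
$N$ forms is a polynomial in $\varepsilon$ that does not vanish at
$\varepsilon=1$. This proves (2), with $b_{0}=t_{N}$.

In continuous time, $d\dot X=dV$ and $d\dot V=F_{y}\,dX+F_{v}\,dV$. Express the
derivatives $\varpi^{(j)}(t)$, $0\le j<N$, in the basis of $n$-forms built from
$dX(t)$ and $dV(t)$. The coefficients are universal polynomials in $v$ and the
partial derivatives of $F$. Let $\Delta$ be their determinant. If $\Delta\ne0$ at
one point of a solution, then the forms $\varpi(t)$ span, and the lower bound
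holds.

It remains to see that $\Delta$ is not the zero polynomial. Take the linear
system just constructed, on the real half-line, and approximate its coefficients
uniformly on $[a,t_{N}]$ by polynomials in $t$. The forms $\varpi(t_{j})$ still
span. The $N$ coordinates of $\varpi$ in a fixed basis are then linearly
independent analytic functions of $t$, so their Wronskian is not identically
zero. It differs from $\Delta$ by a nonvanishing factor, which proves (1).
\end{proof}

% --------------------------------

\end{document}
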